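# The Unimportance of Being Split: Exact Permutation-Invariant Prediction Bands of Asymptotically Minimal Area

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact distribution-free prediction bands for functional data are usually obtained by splitting the sample at random: one part chooses the shape of the band and the other its size. Full conformal prediction avoids the split, but its output is generally not a band. We prove that neither exactness, nor the band shape, nor efficiency requires the split. There is a deterministic, permutation-invariant rule that always returns a band, has exact finite-sample coverage, and asymptotically attains the smallest area available to an oracle who knows the distribution. Apart from the absence of ties, this needs only a density bound at one time point.

We then ask, in addition, that the coverage given the data follow Wilks' Beta law for the full sample size. A polynomial-time peeling rule achieves this for every distribution without ties. It attains the oracle area for Gaussian processes, and for log-concave processes it matches the oracle with miscoverage $1-e^{-\alpha}$ in place of $\alpha$. No rule of this second type is efficient for all distributions.

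*Keywords:* Conformal prediction; Exact coverage; Functional data; Minimum-area band; Sample splitting; Tolerance region

## 1 Introduction

When each observation is a curve, uncertainty about the next observation is best reported as a band: one interval for each time, chosen so that the whole curve stays inside with probability $1-\alpha$. Diquigiovanni, Fontana and Vantini (2021), hereafter DFV, showed how to obtain exact finite-sample coverage with this shape. A centre and a modulation function are fitted on a random part of the sample, and the remaining curves set the width.

Their work leaves two questions. The first concerns the split, which makes the band depend on an arbitrary division of the data. DFV point out that their validity argument fails if the modulation is fitted on the calibration curves, and they list the effect of splitting as their first open problem. The second concerns size. They regard minimizing the area as out of reach, and compare their band with one of constant width instead. Lei, Rinaldo and Wasserman (2015) had also left open the choice of an optimal functional score.

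The literature treats the two questions separately.

On size, Korpela et al. (2014) showed that finding the smallest band containing a given number of curves is NP-hard. Tatti (2021) solved a penalized version by minimum cuts, a tool that Gollapudi et al. (2026) use for conformal subgraphs. Gao et al. (2025) obtain conformal sets of nearly minimal volume within a VC class, using a split. Di Bucchianico et al. (2001) obtain smallest regions without a split, but their coverage is only asymptotic.

On exactness without a split, the classical tool is the removal of observations one at a time (Wald, 1943; Tukey, 1947; Fraser, 1951), which does not by itself control size. Lützow et al. (2026) use scenario optimization to fit and calibrate several shape parameters on the same data. Fan and Sesia (2025) and Rousseau and Messoudi (2026) enclose a full conformal set in a rectangle, which retains validity but gives up exactness. Full conformal density level sets can be both exact and optimal (Lei, Robins and Wasserman, 2013), but they are not bands.

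We know of no earlier rule that is at once exact, permutation-invariant, band-shaped and asymptotically of minimal area. This article gives two.

1. Section 2 expresses exactness as a counting identity and shows by example why the band shape is the obstacle.
2. Section 3.2 constructs an exact rule that attains the oracle area with no assumption on shape, dependence or degree of smoothness (Theorem 1).
3. Section 3.3 gives a polynomial-time rule whose conditional coverage has a known Beta law (Theorem 2), together with a finite-sample oracle inequality under concavity (Theorem 3).
4. The same section shows that rules of this second type cannot be efficient without a shape assumption (Theorem 4).

Section 4 concludes. The proofs are in the supplementary material.

## 2 What the Split Is For

Let $Y,Y_1,Y_2,\dots$ be i.i.d. with law $P$ on $C[0,1]$. A *band* is a Borel set $B=\{y:y(t)\in B(t)\ \forall t\}$ in which every $B(t)$ is an interval. Its area $\mathcal Q(B)$ is the (upper) integral of the length of $B(t)$. A *rule* is a measurable map from unordered samples of $n$ curves to bands. Every rule is thus deterministic and permutation-invariant.

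Fix $\alpha\in(0,1)$ and put $k=\lfloor(n+1)\alpha\rfloor$. In a set $x$ of $n+1$ curves, call $y\in x$ *rejected* by the rule $\mathcal C$ if $y\notin\mathcal C(x\setminus y)$. Suppose that, almost surely, exactly $k$ of $Y_1,\dots,Y_{n+1}$ are rejected. Exchangeability then gives

$$\mathbb P\big(Y_{n+1}\in\mathcal C(Y_1,\dots,Y_n)\big)=1-\frac{k}{n+1}. \tag{1}$$

This is the formula of Theorem 1 of DFV, with $n$ in place of the calibration size. Such a rule is a full conformal predictor (Vovk et al., 2005) whose nonconformity score is the indicator of rejection.

Any symmetric score without ties rejects exactly $k$ curves. The difficulty is to make the resulting set a band. Take the supremum distance from the mean of all $n+1$ curves, which is the full conformal version of the basic score of DFV. Let $n=2$ and $\alpha=1/3$, and identify a straight line with its two endpoint values. If the data are $(-1,0)$ and $(1,0)$, the line $(a,b)$ is accepted exactly when

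$$|a|\le3,\qquad 2|b|\le|a|+3 .$$

This set contains $(3,3)$ and $(-3,3)$ but not $(0,3)$, so it is not even convex. The value of the candidate at one time changes the scores of the other curves, and with them the threshold at another time. Splitting removes this feedback. The constructions below control it in other ways.

## 3 Exact Bands Without a Random Split

### 3.1 Step Bands and the Oracle Area

Fix $t_0\in[0,1]$. As DFV do, we exclude ties by a standing continuity assumption.

**(C)** The value $Y(t_0)$ has an atomless law, and so do the maximum and minimum of $Y$ over each closed interval of positive length.

Divide $[0,1]$ into $M$ equal closed cells. Let $X(y)\in\mathbb R^{2M}$ list the maxima of $y$ and of $-y$ over the cells. A *step band* is a set $B(v)=\{y:X(y)\le v\}$, where inequalities between vectors are coordinatewise. When it is nonempty, its area is $\mathcal Q(v):=M^{-1}\sum_l v_l$. Its *score* is $\max_l(X_l(y)-v_l)$. The sublevel sets of a score are bands, and under (C) every score of $Y$ is atomless.

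The benchmark is

$$V(\alpha)=\inf\{\mathcal Q(B):B\text{ is a band and }P(B)>1-\alpha\}.$$

It optimizes over all centres and all modulations, symmetric or not. Let $V_M$ be the same infimum over step bands with $M$ cells.

**Lemma 1.** *The value $V(\alpha)$ is finite and equals the infimum over step bands with rational $v$. If $M\to\infty$ and $\varepsilon\to0$, then $\limsup V_M(\alpha-\varepsilon)\le V(\alpha)$.*

The function $V$ is nonincreasing. At its continuity points, no sequence of bands with coverage tending to $1-\alpha$ has limiting area below $V(\alpha)$.

### 3.2 An Exact Band of Minimal Area

**Theorem 1.** *For every $\alpha\in(0,1)$ there are rules $\mathcal C_n$, not depending on $P$, with the following properties.*

*(a) Identity (1) holds for every $n$ and every $P$ satisfying (C).*

*(b) If, in addition, $Y(t_0)$ has a density bounded by a constant multiple of $(1+x^2)^{-1}$, then*

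$$\mathcal Q(\mathcal C_n)\le V(\alpha)+o_P(1),\qquad P(\mathcal C_n)=1-\alpha+o_P(1).$$

The shape is learned from the few curves that fall in a certain region $\mathcal H$. Each of these curves is judged by a band fitted without it, so the number of them that are rejected varies with the data. The count is restored by moving the edge of the band at $t_0$. For this to give a band, the curves whose status is changed must have no influence on the size of the correction. The construction arranges this for every sample without ties.

Call $z(y)=\frac12+\frac1\pi\arctan y(t_0)\in(0,1)$ the *height* of $y$. For a finite set $x$ of curves, let $z_j(x)$ be the $j$th smallest height, and let $x^{[j]}$ be $x$ without its $j$ lowest curves. Put

$$s=\lceil n^{3/4}\rceil,\qquad m=\lceil n^{1/8}\rceil,\qquad g=m+2,$$

$$a=k-s-2g-(m+1)(m+2),\qquad q=n+1-k-g .$$

Assume that $a\ge1$ and $n+1-k\ge2(m+1)^2$. For the finitely many other $n$, use the band $\{\|y\|_\infty\le\rho\}$, where $\rho$ is the $k$th largest sample norm ($\rho=\infty$ if $k=0$).

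Enumerate the nonempty rational step bands as $B_1,B_2,\dots$, with scores $R_1,R_2,\dots$. Put $L=\lceil\log n\rceil$ and $\epsilon_n=1/\log n$. We define the rule on samples with no ties in $z,R_1,\dots,R_L$.

**Step 1: the training region and the label.** Let $\omega$ be the sum of the $s$ smallest heights, modulo one. Let $c$ be the $s$th smallest height plus $n^{-1/8}$. Deal the binary digits of $\omega$ cyclically into numbers $\omega_0,\dots,\omega_{n^3}\in[0,1]$, and set

$$\mathcal H=\big\{y:\ z(y)>c,\ \ \omega_{\lceil n^3z(y)\rceil}\le m/(2n)\big\}.$$

For a finite $H\subset\mathcal H$, consider those bands among $B_1,\dots,B_L$ that contain a fraction at least $1-\alpha+\epsilon_n(1+\omega_0)$ of $H$. Let $j(H)$ be the first index of smallest area among them. Put $j(H)=0$ if there is no such band or if $H$ is empty. The *label* of $H$ is

$$\lambda(H)=\begin{cases}j(H)&\text{if }|H|\le m\text{ and }j(H\setminus y)=j(H)\text{ for all }y\in H,\\0&\text{otherwise.}\end{cases}$$

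Exactness uses only the following property of the label:

$$\lambda(H)=j\ne0\ \Longrightarrow\ |H|\le m\ \text{ and }\ \lambda(H\setminus y)\in\{0,j\}\text{ for all }y\in H. \tag{2}$$

**Step 2: the core band.** For $H\subset\mathcal H$ and a set $W$ of curves outside $\mathcal H$, define $A(H,W)$ by recursion on $h=|H|$. If $\lambda(H)=0$, let

$$A(H,W)=\{z\le z_q(H\cup W)\}.$$

If $\lambda(H)=j\neq0$, first compute

$$d(H,W)=\#\{y\in H:\ y\notin A(H\setminus y,W)\}.$$

Let $\rho$ be the $a$th largest value of $R_j$ on $W$. Let $S$ be $W$ without the $a$ curves of largest score. Then set

$$A(H,W)=\{R_j\le\rho\}\cap\{\ell\le z\le u\},$$

where

- $\ell$ is the $(m+1)(m+1-h)$th smallest height in $S$;
- $u$ is the $\big[(m+1)(h+1)-d(H,W)\big]$th largest height in $S$.

Each value of $h$ thus makes its correction within its own block of $m+1$ ranks.

Write $A(x)=A(x\cap\mathcal H,x\setminus\mathcal H)$. For a set $x$ of $n+1-s-2g$ curves, let $e(x)=\#\{y\in x:y\notin A(x\setminus y)\}$.

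**Lemma 2.** *If $\lambda(x\cap\mathcal H)\ne0$, then $k-s-e(x)=2g$. Otherwise $1\le k-s-e(x)\le2g-1$.*

**Step 3: the final band.** Let $x$ be the sample without its $s$ lowest curves. Let $G$ be the number of its curves with height at most $c$, and put $\lambda=\lambda(x\cap\mathcal H)$. Define

$$\mathcal C'(x)=\begin{cases}
\{z_g(x)\le z\le z_{q+2g}(x)\}&\text{if }G\le2g-2,\\
\{z_b(x)\le z\le z_{q+2g}(x)\}&\text{if }G\ge2g-1,\ \lambda=0,\\
\{c<z\le z_{q+2g}(x)\}&\text{if }G=2g-1,\ \lambda\ne0,\\
\{z\ge z_{2g}(x)\}\cap A(x^{[2g]})&\text{if }G\ge2g,\ \lambda\ne0,
\end{cases} \tag{3}$$

where $b=k-s-e(x^{[2g-1]})$. By Lemma 2, $1\le b\le 2g-1$ in the second case. The band $\mathcal C_n$ consists of the curves in $\mathcal C'(x)$ whose height is at least the $s$th smallest height of the sample.

Under the assumption of part (b), the last case of (3) occurs with probability tending to one. The first three cases give uninformative bands and serve only to keep the count exact. Lemma 2 and Theorem 1 are proved in Appendix A.2.

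**Remark 1.** Theorem 1 is an existence result. Its rule imitates randomization through the digits of the data, so it is discontinuous, and we claim no useful rate for it. The variable threshold in Step 1 is the randomized rounding device of Impagliazzo et al. (2022). Part (a) does not require the digits to behave randomly, because the count is exact for each value of $\omega$.

### 3.3 Controlling the Conditional Coverage: Peeling

Identity (1) fixes the mean of the conditional coverage $P(\mathcal C_n)$. The next rule fixes its whole distribution and uses no pseudo-randomness.

Choose integers $M\geq1$ and $r\ge2$ with $2Mr<k\le n-r$. Let $\mu_n(v)$ be the fraction of sample curves outside $B(v)$. Define the *floor* $f(v)$ by letting $f_l(v)$ be the $r$th largest value of $X_l$ among the sample curves in $B(v)$. Start from $v^0=\max_iX(Y_i)$, and repeat the following for $j=0,1,\dots$

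1. **Explore.** For $l=1,\dots,2M$, remove, in decreasing order of $X_l$, the curves not yet removed that satisfy $X_l\ge f_l(v^j)$. Then set $\hat v_l=f_l(v^j)$.
2. **Shrink.** Choose $v^{j+1}$ to minimize the fraction of curves lost per unit of area saved,
$$\frac{\mu_n(v)-\mu_n(v^j)}{\mathcal Q(v^j)-\mathcal Q(v)},\qquad f(v^j)\le v\le v^j,\quad v\ne v^j .$$
Among the minimizers, take the one of least area.

Removal is only a marking: $\mu_n$ and $f$ always refer to the whole sample. Stop as soon as the $k$th curve is removed, and set the coordinate $\hat v_l$ being explored to that curve's value of $X_l$. The output is $\mathcal D_n=B(\hat v)$.

There are at most $2k$ rounds. Each shrinking step is a parametric minimum-cut problem, as in Tatti (2021), so the rule runs in polynomial time. Greedy peeling of boxes also appears in Friedman and Fisher (1999).

Call a rule *stable* if, for samples without ties, its band does not change when sample curves in the interior of the band are replaced by other curves in the interior.

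**Theorem 2.** *The rule $\mathcal D_n$ is stable. For every $P$ satisfying (C),*

$$P(\mathcal D_n)\sim\mathrm{Beta}(n+1-k,\,k). \tag{4}$$

*In particular, (1) holds.*

This is an instance of the Tukey–Fraser principle. The law (4) is that of Wilks (1941), which one would obtain by fixing the shape in advance and calibrating on all $n$ curves. What is new is that this particular order of removal also finds the best shape.

Write $F(v)=P(B(v))$ and $\mu=1-F$. For $\beta\le1/2$, call $P$ *concave at level $\beta$* if

$$F((1-t)v+tv')\ge(1-t)F(v)+tF(v')$$

for every $M$, every $t\in[0,1]$, and all $v,v'$ with $F(v),F(v')\ge1-\beta$. Call $P$ *log-concave at level $\beta$* if the same holds with $F(v)^{1-t}F(v')^t$ on the right.

**Theorem 3.** *Put*

$$\xi=\sup_v|\mu_n(v)-\mu(v)|,\qquad \varepsilon=\frac{5Mr}{n}+\frac{11\,\xi\, n}{r}.$$

*Almost surely on the event $\{\varepsilon<\min(\alpha,\beta-\alpha)\}$:*

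*(a) if $P$ is concave at level $\beta$, then $\mathcal Q(\mathcal D_n)\le V_M(\alpha-\varepsilon)$;*

*(b) if $P$ is log-concave at level $\beta$, then $\mathcal Q(\mathcal D_n)\le V_M\big(1-e^{-(\alpha-\varepsilon)}\big)$.*

**Corollary 1.** *Let $\alpha<1/2$, $M\to\infty$, $M^3/n\to0$ and $r=\lceil n^{3/4}M^{-1/4}\rceil$. Then $\varepsilon=O_P((M^3/n)^{1/4})$, uniformly in $P$. Under (C), $\mathcal Q(\mathcal D_n)\le V(\alpha)+o_P(1)$ for*

- *every Gaussian process;*
- *every finite mixture of Gaussian processes whose weights all exceed $2\alpha$;*
- *every process $\psi(Z(t))$, where $Z$ is centred Gaussian and $\psi$ is an odd increasing homeomorphism of $\mathbb R$ that is convex on $[0,\infty)$.*

*For every log-concave $P$ satisfying (C), $\mathcal Q(\mathcal D_n)\le V(1-e^{-\alpha})+o_P(1)$.*

For instance, under log-concavity the exact 90% band is asymptotically no larger than the best 90.5% band.

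**Remark 2.** The order of removal does not depend on $k$. One run therefore gives nested exact bands at all admissible levels, and Theorem 3 holds for them simultaneously.

Some shape assumption is unavoidable for rules of this type.

**Theorem 4.** *Let $\alpha<1/2$ and $0<\eta<1/4$. There are laws $P_1,P_2$, both satisfying the assumptions of Theorem 1(b) and both with $V(\alpha)\le2\eta$, such that every sequence of stable rules $\mathcal E_n$ obeying (4) under (C) satisfies*

$$\liminf_n\ \max_{i=1,2}P_i^n\big(\mathcal Q(\mathcal E_n)\ge1/2\big)\ge1/2 .$$

The results of this subsection are proved in Appendix A.3.

## 4 Conclusion

A full conformal prediction set can always be a band, have exact coverage, and be asymptotically as small as the best band for the unknown law. For Gaussian and related processes, a polynomial-time rule achieves this with the same conditional coverage law as if no shape had been learned.

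Two questions remain. First, we do not know whether Theorem 1 can be achieved by a rule that is continuous in the data. Second, Theorem 4 concerns stable rules only. It is open whether some other rule can satisfy (4) and be efficient in the generality of Theorem 1.

## Supplementary material

### A.1 Proofs of Section 3.1

**Proof of Lemma 1.** A wide enough constant band shows that $V(\alpha)<\infty$.

Let $B$ be a band with $P(B)>1-\alpha$. By inner regularity there is a compact $K\subset B$ with $P(K)>1-\alpha$. Since $K$ is equicontinuous, its upper and lower envelopes are continuous. The area between them is at most $\mathcal Q(B)$.

The smallest step band on $M$ cells containing $K$ therefore has area at most $\mathcal Q(B)+o(1)$. Its probability is at least $P(K)$, which exceeds $1-\alpha+\varepsilon$ for small $\varepsilon$. Rounding its levels up to rationals costs arbitrarily little area. ∎

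### A.2 Proofs of Section 3.2

We repeatedly use one fact about distinct numbers. A member of a finite set exceeds the $j$th largest of the other members if and only if it is among the $j$ largest of the whole set. The same holds with the order reversed.

**Proof of Lemma 2.** Write $H=x\cap\mathcal H$, $W=x\setminus\mathcal H$ and $h=|H|$.

All order statistics in the recursion exist. Indeed, whenever a nonzero label is met, the second argument of $A$ has at least $n-s-2g-m$ elements. At least $n+1-k\ge2(m+1)^2$ of them remain after $a$ are deleted, and $n+1-k\ge q$.

*Case $\lambda(H)=0$.* A curve whose deletion leaves the label at zero is rejected exactly when it is not among the $q$ lowest of $x$. This criterion alone would reject $|x|-q=k-s-g$ curves.

Only members of $H$ can be judged differently, and by (2) this requires $h\le m+1$. Hence $|e(x)-(k-s-g)|\le m+1=g-1$, as claimed.

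*Case $\lambda(H)=j\ne0$.* Here $h\le m$. By definition, exactly $d=d(H,W)$ members of $H$ are rejected. The $a$ members of $W$ with largest score $R_j$ are also rejected. Let $S$ be the rest of $W$.

Each $y\in S$ satisfies the score constraint of $A(H,W\setminus y)$, whose height thresholds are computed from $S\setminus y$. Let $p$ be the rank of $y$ in $S$, counted from the highest. Then $y$ is rejected exactly when it is among the $(m+1)(m+1-h)$ lowest of $S$, or when

$$p\le(m+1)(h+1)-d(H,W\setminus y). \tag{5}$$

We claim that $d(H,W\setminus y)$ may be replaced by $d$ in (5). Both numbers lie in $[0,m]$, so the claim is immediate unless

$$(m+1)h<p\le(m+1)(h+1). \tag{6}$$

Assume (6). We prove by induction on $|H'|$ that

$$A(H',W\setminus y)=A(H',W)\quad\text{whenever }H'\subsetneq H\text{ and }\lambda(H')\in\{0,j\}. \tag{7}$$

Suppose first that $\lambda(H')=0$. The number of curves of $W$ lower than $y$ is at least

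$$|S|-(m+1)^2=n+1-k+(m+1-h)\ge q.$$

Deleting $y$ therefore leaves $z_q(H'\cup W)$ unchanged.

Suppose next that $\lambda(H')=j$. By (2) and the induction hypothesis, $d(H',W\setminus y)=d(H',W)$. None of the three thresholds then changes when $y$ is deleted:

- The threshold $\rho$ is unchanged because $y\in S$.
- The lower threshold is attained among the $(m+1)^2$ lowest curves of $S$. The curve $y$ is among the $(m+1)^2$ highest, and $|S|\ge2(m+1)^2$.
- The upper threshold has rank at most $(m+1)(|H'|+1)\le(m+1)h<p$ from the top.

This proves (7). By (2), it applies to $H'=H\setminus y'$ for every $y'\in H$. Hence $d(H,W\setminus y)=d$, which proves the claim.

The curves rejected at the two ends of $S$ form disjoint sets. Therefore

$$e(x)=d+a+(m+1)(m+1-h)+(m+1)(h+1)-d=k-s-2g.\qquad∎$$

**Proof of Theorem 1(a).** The output is an intersection of bands, and hence a band. The constant-width rule used for small $n$ rejects the $k$ curves of largest norm. For the remaining $n$, take $n+1$ curves without ties.

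The $s$ lowest curves are rejected by the final height constraint. Deleting any other curve leaves these $s$ in place. All other curves therefore pass that constraint and see the same $\omega$, $c$ and $\mathcal H$. Let $x$ be the set of these $n+1-s$ curves. Call a member of $x$ *low* if its height is at most $c$, and let $G$ be the number of low members. We must show that $\mathcal C'$ rejects exactly $k-s$ members of $x$.

*Case $G\le2g-1$.* The first line of (3) rejects a curve exactly when it is among the $g$ lowest or is not among the $q+2g$ lowest. The number of such curves is

$$g+(n+1-s)-(q+2g)=k-s.$$

Every curve is judged by the first line, except that when $G=2g-1$ the curves that are not low are judged by the second or third. Such a curve has rank at least $2g$ and passes the lower constraint in each of the first three lines. Their upper constraints coincide, so the count is unchanged.

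*Case $G\ge2g$.* Let $Z$ consist of the $2g$ lowest curves of $x$, and let $x^\circ=x\setminus Z$. No member of $Z$ belongs to $\mathcal H$.

A curve $y\in x^\circ$ is judged by the second or fourth line of (3). In either case it is rejected exactly when $y\notin A(x^\circ\setminus y)$. Thus $e(x^\circ)$ members of $x^\circ$ are rejected.

A curve $y\in Z$ sees the label $\lambda(x^\circ\cap\mathcal H)$ and at least $2g-1$ low curves.

- If this label is nonzero, the third or fourth line rejects $y$. By Lemma 2, the total is $e(x^\circ)+2g=k-s$.
- If this label is zero, the second line applies and $(x\setminus y)^{[2g-1]}=x^\circ$. All members of $Z$ use the same $b=k-s-e(x^\circ)\in[1,2g-1]$, and exactly the $b$ lowest are rejected. The total is again $k-s$.

Exactly $k$ of the $n+1$ curves are therefore rejected, and (1) follows. ∎

**Proof of Theorem 1(b).** The height $z(Y)$ has a density bounded by some $K_0$. Let $\Psi$ be its distribution function, and write $z_j$ for the ordered sample heights. Below, "w.h.p." means with probability tending to one.

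*I step: $\omega$ is nearly uniform.* Let $\mathcal F$ be the set of sample curves with height ranks $s,\dots,n$. Given $\mathcal F$, the other $s-1$ heights form an unordered i.i.d. sample with a density $\varphi\le K:=K_0/\Psi(z_s)$. W.h.p., $K\le2K_0n/s=O(n^{1/4})$.

Fix an integer $\nu\neq0$ and any phase. The set of $x\in[0,1]$ for which the angle $2\pi\nu x$ is within $\pi/(2K)$ of that phase has length $1/(2K)$. Its $\varphi$-mass is thus at most $1/2$, and so

$$|\hat\varphi(\nu)|\le\tfrac12+\tfrac12\cos\frac{\pi}{2K}\le1-\frac1{4K^2}.$$

Also $\sum_\nu|\hat\varphi(\nu)|^2\le K$. By Parseval's identity, the squared $L^2$ distance between the conditional density of $\omega$ and the uniform density is at most

$$K\exp\{-(s-2)/(2K^2)\},$$

which tends to zero in probability.

The band is a function of $(\mathcal F,\omega)$. At a cost $o(1)$ in total variation, we may therefore take $\omega$ to be uniform and independent of the sample. The $\omega_i$ are then independent uniforms.

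*II step: the cut $c$.* A binomial variable with $n$ trials takes a given value in $[s,n/2]$ with probability $O(s^{-1/2})$, uniformly in its success probability. Hence

$$\mathbb E(z_{s+2g}-z_s)=\int_0^1\mathbb P\big(s\le\#\{i:z(Y_i)\le x\}<s+2g\big)\,dx=O(g/\sqrt s)=O(n^{-1/4}).$$

By Markov's inequality, $G\ge2g$ w.h.p. Moreover $\Psi(c)\le\Psi(z_s)+K_0n^{-1/8}$, so only $O_P(n^{7/8})$ curves have height at most $c$.

*III step: the label.* With probability at least $1-K_0/n$, the integers $\lceil n^3z(Y_i)\rceil$ are distinct. In that case the set $H$ of sample curves in $\mathcal H$ is obtained by keeping each curve above $c$ independently with probability $m/(2n)$. Thus $m/4\le|H|\le m$ w.h.p. Given its size, $H$ is a simple random sample of the curves above $c$.

Let $P_H$ and $P_n$ be the empirical measures of $H$ and of the whole sample. Since $L/(m\epsilon_n^2)\to0$, Chebyshev's inequality and the II step give, w.h.p.,

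$$|P_H(B_j)-P_n(B_j)|\le\epsilon_n/2,\qquad|P_n(B_j)-P(B_j)|\le\epsilon_n/2\qquad(j\le L). \tag{8}$$

Deleting one member of $H$ changes $P_H(B_j)$ by at most $1/(|H|-1)$. The threshold in Step 1 is independent of $H$ and uniform on an interval of length $\epsilon_n$. The conditional probability that some deletion changes $j(H)$ is therefore at most $2L/\{\epsilon_n(|H|-1)\}$, which tends to zero.

Fix $\gamma>0$. By Lemma 1, some $B_i$ has $P(B_i)>1-\alpha$ and $\mathcal Q(B_i)\le V(\alpha)+\gamma$. By (8), it passes the threshold w.h.p. Hence, w.h.p., $\lambda(H)=j\ne0$ and $\mathcal Q(B_j)\le V(\alpha)+\gamma$.

*IV step: area and coverage.* W.h.p., the fourth line of (3) applies. By (8), at most $(\alpha-\epsilon_n/2)n$ sample curves lie outside $B_j$. For large $n$ this is less than $a=\alpha n-O(n^{3/4})$. Thus $\rho\le0$, and

$$\mathcal Q(\mathcal C_n)\le\mathcal Q(B_j)\le V(\alpha)+\gamma.$$

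On the same event, at most $k+m$ sample curves lie outside $\mathcal C_n$. This band has the form $\{R_j\le\rho,\ \ell\le z\le u\}$ with $j\le L$. For each $j$, these sets form a class of VC dimension at most three, so $|P_n-P|=O_P(L/\sqrt n)$ uniformly over all of them. It follows that $P(\mathcal C_n)\ge1-\alpha-o_P(1)$. By (1), the mean of the bounded variable $P(\mathcal C_n)$ tends to $1-\alpha$. It therefore converges to $1-\alpha$ in probability. ∎

### A.3 Proofs of Section 3.3

Checking one curve at a time shows that $\mu_n$ is submodular:

$$\mu_n(v\wedge w)+\mu_n(v\vee w)\le\mu_n(v)+\mu_n(w). \tag{9}$$

Since $\mathcal Q$ is linear, $\mu_n+\theta\mathcal Q$ is submodular for every $\theta$.

**The algorithm is well defined.** A candidate $v$ in the shrinking step can be replaced by the coordinatewise maximum of $f(v^j)$ and of the vectors $X(Y_i)\le v$. This loses no further curve and does not increase the area. Only finitely many candidates therefore matter, and the minimal ratio $\theta_j\ge0$ is attained.

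Both $v^j$ and $v^{j+1}$ minimize $\mu_n+\theta_j\mathcal Q$ on the box $[f(v^j),v^j]$. By (9), the minimizers are closed under $\wedge$, so the one of least area is unique.

A step that loses no curve ends at the envelope of the curves inside, and the next step then loses one. Every lost curve has already been removed. The algorithm thus stops within $2k$ rounds, say during round $J$. We have $J\ge1$ because $k>2Mr$.

The floors decrease with $j$. Every removed curve either lies outside $B(v^J)$ or is among the $r$ largest inside it in some coordinate. Consequently

$$\hat v\le f(v^{J-1})\le v^J,\qquad k-2Mr\le n\mu_n(v^J)\le k-1. \tag{10}$$

**Proof of Theorem 2.** The curves that are not removed are exactly those with $X<\hat v$ in every coordinate, that is, those in the interior of $\mathcal D_n$.

Adding or deleting curves with $X<\hat v$ does not change the run. Such curves lie strictly below every floor coordinate whose exploration was completed. By induction over the operations, they affect neither $v^0$, nor those floor coordinates, nor the minimizer in any shrinking step. In the interrupted exploration, whether the next curve is removed depends only on the curves whose value of $X_l$ is at least its own. The first $k$ removals and $\hat v$ are therefore unchanged. In particular, the rule is stable.

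We now use the moment argument of Campi and Garatti (2008). Run the algorithm on $Y_1,\dots,Y_{n+p}$ with the same $k$, $r$ and $M$. By the previous paragraph and (C), the following two events agree almost surely:

- all $k$ removed curves are among the first $n$;
- $Y_{n+1},\dots,Y_{n+p}$ all lie in $\mathcal D_n$.

By symmetry,

$$\mathbb E\big[P(\mathcal D_n)^p\big]=\binom nk\Big/\binom{n+p}k=\prod_{i=1}^p\frac{n-k+i}{n+i}.$$

These are the moments of $\mathrm{Beta}(n+1-k,k)$, and they determine the law. ∎

**Proof of Theorem 3.** Let $\theta=\max_{j<J}\theta_j$, attained at $j=i$. Put $v=v^i$ and $\Lambda=\mu_n+\theta\mathcal Q$.

*I step: $v$ minimizes $\Lambda$ on $\{w\ge f(v)\}$.* Let $j<J$. Since $v^{j+1}$ minimizes $\mu_n+\theta_j\mathcal Q$ on its box and $\theta\ge\theta_j$,

$$\Lambda(v^{j+1})\le\Lambda(w)\quad\text{whenever }v^{j+1}\le w\le v^j. \tag{11}$$

For any $w\le v^j$, (9) and (11) give

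$$\Lambda(w\wedge v^{j+1})\le\Lambda(w)+\Lambda(v^{j+1})-\Lambda(w\vee v^{j+1})\le\Lambda(w).$$

Also $\Lambda(w\wedge v^0)\le\Lambda(w)$ for every $w$, because $B(v^0)$ contains the sample. By induction, $\Lambda(w\wedge v)\le\Lambda(w)$ for every $w$.

If $w\ge f(v)$, then $w\wedge v$ lies in $[f(v),v]$. On that box $v$ minimizes $\Lambda$, because $\theta=\theta_i$. Hence $\Lambda(v)\le\Lambda(w)$.

*II step: one can move towards any competitor.* Put $b=\alpha-\varepsilon$. Let $u$ satisfy $\mu(u)<b$ in case (a), and $F(u)>e^{-b}$ in case (b). In both cases $\mu(u)<\beta$. By (10), $\mu(v)\le\alpha+\xi<\beta$.

Put $t=r/(2n)$ and $w=(1-t)v+tu$. We claim that $w\ge f(v)$. If instead $w_l<f_l(v)$ for some $l$, then at least $r$ sample curves have $X_l\in(w_l,v_l]$.

Let $F_l$ be the distribution function of $X_l(Y)$. Concavity implies log-concavity. Sending the other coordinates to infinity therefore gives, in both cases,

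$$F_l(w_l)\ge F_l(v_l)^{1-t}F_l(u_l)^t\ge2^{-t}F_l(v_l)\ge F_l(v_l)-t .$$

Hence $r/n\le t+2\xi$, that is, $\xi n/r\ge1/4$. This contradicts $\varepsilon<1$.

*III step: comparison of areas.* By the first two steps, $\Lambda(v)\le\Lambda(w)$. Thus

$$\theta\{\mathcal Q(v)-\mathcal Q(u)\}\le\frac{\mu(w)-\mu(v)+2\xi}{t}.$$

By (11), $\Lambda(v^J)\le\Lambda(v)$. Together with (10) and $k\ge\alpha n-1$, this gives

$$\theta\{\mathcal Q(v^J)-\mathcal Q(v)\}\le\mu(v)+\xi-\alpha+\frac{2Mr+1}{n}.$$

Write $\Gamma=\mu(v)+\{\mu(w)-\mu(v)\}/t$. Adding the two inequalities, and using $Mr\geq2$, we obtain

$$\theta\{\mathcal Q(v^J)-\mathcal Q(u)\}\le\Gamma-\alpha+\xi+\frac{4\xi n}{r}+\frac{5Mr}{2n}. \tag{12}$$

In case (a), concavity gives $\Gamma\le\mu(u)<b$.

In case (b), put $x=\mu(v)\le1/2$. Log-concavity and the inequality $1-e^{-y}\le y$ give

$$\mu(w)-\mu(v)\le tF(v)\log\{F(v)/F(u)\}.$$

Since $\log(1-x)\le -x$ and $x-b\le\varepsilon+\xi$,

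$$\Gamma\le x+(1-x)\{\log(1-x)+b\}\le b+x(x-b)\le b+\frac{\varepsilon+\xi}{2}.$$

In both cases, the right side of (12) is at most

$$-\frac\varepsilon2+\frac{3\xi}2+\frac{4\xi n}r+\frac{5Mr}{2n}=\frac{3\xi}{2}\Big(1-\frac nr\Big)<0,$$

where $\xi>0$ by (C). As $\theta\ge0$, it follows that $\mathcal Q(v^J)<\mathcal Q(u)$. By (10), $\mathcal Q(\mathcal D_n)\le\mathcal Q(v^J)$. Taking the infimum over $u$ completes the proof. ∎

**Proof of Corollary 1.** Lower orthants in $\mathbb R^{2M}$ have VC dimension $2M$. Hence $\mathbb E\xi\le C\sqrt{M/n}$ for an absolute constant $C$ (Vershynin, 2018, Theorem 8.3.23). This gives the order of $\varepsilon$. By Theorem 3 and Lemma 1, it remains to check the shape conditions at some level $\beta>\alpha$.

Each $X_l$ is convex, so

$$B((1-t)v+tv')\supset(1-t)B(v)+tB(v').$$

For a log-concave measure, $F$ is therefore log-concave.

For a Gaussian measure, Ehrhard's (1983) inequality states that $\Phi^{-1}\circ P$ is concave under Minkowski combinations of convex sets, where $\Phi$ is the standard normal distribution function. See Bogachev (1998, Section 4.2) for the infinite-dimensional form. Since $\Phi$ is increasing and concave on $[0,\infty)$, $P$ is concave at level $1/2$.

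For a mixture, let $\beta$ be half the smallest weight. A band of probability at least $1-\beta$ has probability at least $1/2$ under each component. We can then average the Gaussian inequalities.

For $Y=\psi(Z)$, we have $F(v)=F_Z(\psi^{-1}(v))$, with $\psi^{-1}$ applied coordinatewise. The condition $F(v)\ge1/2$ forces $v\ge0$, where $\psi^{-1}$ is concave. The monotonicity of $F_Z$ and the Gaussian case give concavity at level $1/2$. ∎

**Proof of Theorem 4.** Identify constant curves with real numbers. Let $P_0$ be uniform on $[0,\eta]\cup[1-\eta,1]$.

Define a map $T_1$ as follows. It fixes the left interval, and it fixes the outermost part of the right interval having $P_0$-mass $3\alpha/4$. It translates the rest of the right interval by $2\eta-1$, into $[\eta,2\eta]$. Let $T_2$ be its mirror image about $1/2$, and let $P_i$ be the image of $P_0$ under $T_i$.

Both laws have bounded, compactly supported densities. Each gives mass $1-3\alpha/4$ to an interval of length $2\eta$, so $V(\alpha)\le2\eta$.

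Apply $\mathcal E_n$ to a sample from $P_0$. The constant curves in the band form an interval $I$. By (4), w.h.p. $P_0(I^c)<\min(1/2,3\alpha/2)$. On this event, the interior of $I$ contains $[\eta,1-\eta]$, so the band has area at least $1/2$. Also, the mass missed on at least one side is less than $3\alpha/4$.

If this holds on the right, every sample curve moved by $T_1$ lies in the interior of the band both before and after the move. By stability, the transformed sample, which has law $P_1^n$, gives the same band. The same argument applies on the left with $T_2$. Therefore

$$P_1^n\big(\mathcal Q(\mathcal E_n)\ge1/2\big)+P_2^n\big(\mathcal Q(\mathcal E_n)\ge1/2\big)\ge1-o(1).\qquad∎$$
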